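# Convergence versus universal dynamics in the inexact power augmented Lagrangian method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded gradient descent on a semialgebraic function converges to a single point. This work shows that the principle fails for the classical inexact augmented Lagrangian method and for the quadratic penalty method. With a warm-started projected gradient inner solver, their iterates alternate forever between two global minimizers of a polynomial problem in five variables. More generally, their outer iteration reproduces *exactly* any prescribed bounded, smooth, semialgebraic dynamical system. The iterates can therefore be chaotic, and it is undecidable whether they accumulate at a given minimizer. We then determine when this can happen. If the augmenting term has power $1+\nu$ and the subproblem with penalty $\beta$ is solved to tolerance $\lambda\beta^{-\alpha}$, universality holds whenever $\alpha\nu\ge1$. For $\alpha\nu<1$, bounded runs on regular tame problems have length $O(1/(1-\alpha\nu))$. In particular, the power method of Bodard, Oikonomidis, Laude and Patrinos, for which $\alpha=1$, guarantees convergent iterates exactly when the power is strictly below two.

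## 1 Introduction

We study the iterates that augmented Lagrangian methods generate on the nonconvex problem

$$\min_{x\in\mathbb R^n}\ \varphi(x):=f(x)+g(x)\quad\text{s.t.}\quad A(x)=0.\tag{P}$$

Here $f:\mathbb R^n\to\mathbb R$ and $A:\mathbb R^n\to\mathbb R^m$ are continuously differentiable, and $g$ is proper, lsc and convex. Complexity results bound how quickly the residuals of (P) become small. They leave open whether the points themselves settle down, which matters whenever solutions are not isolated, as in factorized or overparametrized models.

### 1.1 Background and motivation

**The power augmented Lagrangian.** Bodard et al. (2025) introduced an inexact augmented Lagrangian method (iALM) based on

$$L_\beta(x,y)=\varphi(x)+\langle y,A(x)\rangle+\beta\phi(A(x)),\qquad \phi=\tfrac1{1+\nu}\|\cdot\|^{1+\nu},\quad \nu\in(0,1].$$

The choice $\nu=1$ gives the classical iALM of Sahin et al. (2019). In the bounds of Bodard et al., a smaller $\nu$ improves the primal complexity and worsens the dual one, so at equal tolerances the bounds favor $\nu=1$. This raises the question of whether a power below two provides any guarantee that the classical method lacks.

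**Convergence of the iterates.** For a fixed semialgebraic objective, the Kurdyka–Łojasiewicz (KL) inequality forces bounded descent sequences to have finite length. One might expect the same of iALM, since its subproblems are solved by descent and its parameter updates raise the merit function by a summable amount.

A rough count shows why the power matters. Each increase of the penalty adds energy of order $\beta^{-1/\nu}$, and the inner solver only follows slopes steeper than its tolerance $\lambda/\beta$. The added energy can thus pay for a displacement of order $\beta^{1-1/\nu}$. Along a geometric sequence of penalties this is summable exactly when $\nu<1$. We prove that this threshold is the correct one, and that at $\nu=1$ the added energy can drive an arbitrary computation.

### 1.2 Related work

Finite length for tame objectives goes back to Łojasiewicz and to Kurdyka (1998). It was extended to descent algorithms by Absil et al. (2005) and Attouch et al. (2013).

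For constrained problems, KL arguments are usually applied once the penalty is constant. Examples are the exact penalty scheme analyzed by Bolte & Pauwels (2016) and Lagrangian methods under a full-rank condition (Bolte et al., 2018; El Bourkhissi & Necoara, 2023; Liu et al., 2026). El Bourkhissi et al. (2025) use the regularity condition adopted below, with a fixed penalty and an approximately stationary limit. With growing penalties, the standard guarantees concern residuals or subsequences (Sahin et al., 2019; Li et al., 2021; De Marchi et al., 2023; Bodard et al., 2025).

The closest works on a moving parameter concern single-loop variable-smoothing methods. Tao (2026a) gives counterexamples to their whole-sequence convergence, and Tao (2026b) recovers it by a lifted KL argument. The counterexamples of Bolte & Pauwels (2022) for smooth convex problems lie outside the tame setting. We know of no earlier tame example in which a warm-started penalty method with a descent inner solver fails to converge, nor of a universality theorem for such methods.

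### 1.3 Contributions

We analyze the method with inner tolerance $\lambda\beta^{-\alpha}$.

- For $\alpha\nu\ge1$, we construct a polynomial problem on which the iterates fail to converge from an open set of starting points (Theorem 1).
- For $\alpha\nu\ge 1$, we show that the outer iteration realizes every bounded $C^2$ semialgebraic map without error (Theorem 2). This is the main result. It yields chaos and undecidability (Corollary 1).
- For $\alpha\nu<1$, we prove the converse: the total length is $O(1/(1-\alpha\nu))$ (Theorem 3). For $\alpha=1$, this order is attained on one fixed problem as $\nu\uparrow1$ (Corollary 2).

### 1.4 Notation, definitions, and technical assumptions

Norms are Euclidean, $J_A$ is the Jacobian of $A$, and $\delta_{\mathcal X}$ and $N_{\mathcal X}$ are the indicator and normal cone of a convex set $\mathcal X$. We write $b_\pm=\max\{\pm b,0\}$, and $\mathbf 1$ for the all-ones vector.

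**Optimality conditions.** A point $x$ is *stationary* if $A(x)=0$ and $-\nabla f(x)-J_A^\top(x)y\in\partial g(x)$ for some $y$. The Mangasarian–Fromovitz-type constraint qualification reads

$$A(x)=0,\quad -J_A^\top(x)y\in N_{\operatorname{dom}g}(x)\quad\Longrightarrow\quad y=0.\tag{CQ}$$

**Assumption 1 (tame data).** The maps $f,g,A$ are definable in one o-minimal structure on the real field, and $g$ is locally Lipschitz relative to its domain.

Semialgebraic maps are the main example. The next condition is the one used by Bodard et al. (2025).

**Assumption 2 (regularity).** For every compact $\mathcal S\subseteq\operatorname{dom}g$ there is $R>0$ with

$$\operatorname{dist}\big(-J_A^\top(x)A(x),N_{\operatorname{dom}g}(x)\big)\ge R\|A(x)\|\qquad\text{for all }x\in\mathcal S.\tag{R}$$

## 2 Universality of the inexact augmented Lagrangian method

We abbreviate

$$L_k=L_{\beta_k}(\cdot,y^k)=\psi_k+g,\qquad \operatorname{res}_k(x)=\operatorname{dist}(-\nabla\psi_k(x),\partial g(x)),\qquad t_k=\beta_k^{-1/\nu},$$

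where $\psi_k$ is the smooth part of $L_k$. For $\alpha=1$, the following is Algorithm 1 of Bodard et al. (2025).

> **Algorithm 1.** Given $x^1\in\operatorname{dom}g$, $y^1\in\mathbb R^m$, $\lambda,\alpha,\beta_1>0$, $\sigma_1\ge0$, $\omega>1$ and $\nu\in(0,1]$, repeat for $k=1,2,\dots$
>
> 1. Set $\varepsilon_{k+1}=\lambda\beta_k^{-\alpha}$. Run an inner solver from $x^k$ to find $x^{k+1}$ with $\operatorname{res}_k(x^{k+1})\le\varepsilon_{k+1}$.
> 2. Set $\sigma_{k+1}=\sigma_1\min\Big\{1,\frac{\|A(x^1)\|^\nu\log^22}{\|A(x^{k+1})\|^\nu(k+1)\log^2(k+2)}\Big\}$.
> 3. Set $y^{k+1}=y^k+\sigma_{k+1}\nabla\phi(A(x^{k+1}))$ and $\beta_{k+1}=\omega\beta_k$.

The multiplier increments are summable, so $y^k$ converges and $\|y^k\|\le y_{\max}$ for some $y_{\max}$. The choice $\sigma_1=0$, $y^1=0$, $\nu=1$ is the quadratic penalty method.

In this section the inner solver is the proximal gradient method

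$$z^0=x^k,\qquad z^{j+1}=\operatorname{prox}_{\gamma_jg}\big(z^j-\gamma_j\nabla\psi_k(z^j)\big),\qquad \gamma_j\in(0,1],\quad \textstyle\sum_j\gamma_j=\infty.\tag{1}$$

The step sizes are otherwise arbitrary, and may be as small as desired. The solver may return any iterate that passes the test in step 1.

**Theorem 1 (Nonconvergence).** *Let $\alpha\nu\ge1$, let $\lambda,\omega,\sigma_1$ be arbitrary, and let $y^1=0$. There are a compact box $\mathcal X\subset\mathbb R^5$ and polynomials $f,A:\mathbb R^5\to\mathbb R$, satisfying (R) and (CQ) with $g=\delta_{\mathcal X}$, with the following property. For every sufficiently large $\beta_1$ there is a nonempty open set of starting points from which the odd and the even iterates converge to two different global minimizers of (P).*

**Theorem 2 (Universality).** *Take the parameters of Theorem 1, and let $T:\mathbb R^d\to\mathbb R^d$ be a $C^2$ semialgebraic map with $\|T\|\le B$, where $B>0$. Put $n=2d+7$. There are a compact convex semialgebraic set $\mathcal X\subset\mathbb R^n$, a $C^2$ semialgebraic $f$, a single polynomial constraint $A$, and an affine map $\Pi:\mathbb R^n\to\mathbb R^d$ such that (R) and (CQ) hold with $g=\delta_{\mathcal X}$. Moreover, for every sufficiently large $\beta_1$ there is a set $\mathcal U\subset\mathcal X$ with nonempty interior such that:*

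*(i) For every $x^1\in\mathcal U$, all accumulation points are global minimizers of (P), and*

$$\Pi x^{k+1}=T(\Pi x^k)\qquad\text{for all }k\ge2.$$

*(ii) For every $w$ with $\|w\|\le B$ there is $x^1\in\mathcal U$, depending semialgebraically on $w$, such that $\Pi x^{k}=T^{k-1}(w)$ for all $k\ge1$.*

The proofs are in Appendix A.1. In both theorems the multipliers converge, the residuals vanish geometrically, and the objective values tend to the optimal value. None of these quantities reveals the behavior of the iterates.

### 2.1 The construction

Fix $\varrho>1$, $\Lambda>0$ and a small $\mu>0$, and put

$$\kappa=\frac{\varrho-1}{2(\varrho+1)},\qquad \ell=\frac{\kappa\mu^2}{4\Lambda},\qquad c_s=(3\varrho)^4+3,\qquad \mathcal K=\{p\in\mathbb R^{d+1}:p\ge0,\ \|p\|\le1\}.$$

Let $\hat T:\mathbb R^{d+1}\to\mathcal K$ be a $C^2$ map with $\|\hat T\|\equiv1$. Write the decision variable as

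$$x=(s_1,\,s_2,\,a,\,b,\,\ell\theta,\,\mu^2\ell p,\,\mu^2\ell q).$$

The set $\mathcal X$ is defined by $s_1,s_2\in[0,17]$, $a,b,\theta\in[-1,1]$ and $p,q\in\mathcal K$. With $u=a+\theta b$, let $g=\delta_{\mathcal X}$ and

$$\begin{aligned}A(x)&=u^4-s_1+s_2,\\ f(x)&=c_s(s_1+s_2)-u^4+\mu(b^2-\kappa^2u^2)^2-\mu^2\theta bu^3+\mu^3h,\\ h&=b_-^4\big[\theta_-^3\langle\mathbf 1,p\rangle-\theta_+^3\langle q,\hat T(p)\rangle\big]+b_+^4\big[\theta_+^3\langle\mathbf 1,q\rangle-\theta_-^3\langle p,\hat T(q)\rangle\big].\end{aligned}\tag{2}$$

The problem is invariant under the isometry $\mathsf M:(b,\theta,p,q)\mapsto(-b,-\theta,q,p)$. Deleting $p$, $q$ and $h$ leaves a polynomial problem on a box, which we call the *reduced problem*.

The design imitates a master–slave flip-flop. The variable $b$ rests in one of two wells, and each increase of the penalty throws it into the other. This reverses the force on $\theta$, which then crosses its interval. During the first half of the crossing, $\hat T(p)$ is written into the empty register $q$. During the second half, $p$ is erased.

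In a gradient system, a force exerted by $p$ on $q$ normally disturbs $p$. Here the reaction is proportional to $J_{\hat T}^\top(p)\hat T(p)$, which vanishes because $\|\hat T\|\equiv1$. This is what makes the simulation exact.

**Lemma 1.** *Problem (2) satisfies (CQ), and (R) with $R=1$. For small $\mu$, every $x\in\mathcal X$ with $s_1=s_2=a=b=0$ is a global minimizer.*

The next lemma describes one outer iteration. Define

$$\mathcal U(t)=\Big\{x\in\mathcal X:\ s_1,s_2\le t,\ \ \theta\ge1-\sqrt\mu,\ \ \big\|t^{-1/4}(a,b)-\varrho(1-\kappa,\kappa)\big\|\le\sqrt\mu\Big\}.$$

**Lemma 2 (One outer iteration).** *Fix $\nu_0\in(0,1]$. For every small $\mu$ there is $\bar t\in(0,1]$ with the following property. Let $\nu\in[\nu_0,1]$, $t=\beta^{-1/\nu}\le\bar t$ and $|y|\le\mu^2$. Apply (1) to $L_\beta(\cdot,y)$ from a point $z^0\in\mathcal U(t)$ with registers $p^0,q^0$. Then the residuals tend to zero, and every iterate $z$ with residual at most $\Lambda t$ satisfies:*

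*(i) $s_1=s_2=0$, $\theta=-1$, $p=0$ and $0<A(z)\le2t$;*

*(ii) $\mathsf Mz\in\mathcal U(t/\tilde\varrho^{\,4})$ whenever $|\tilde\varrho-\varrho|\le\mu$;*

*(iii) $q=\hat T(p^0)$, provided that $q^0=0$.*

Both lemmas hold for the reduced problem once the statements about $p$ and $q$ are dropped. They are proved in Appendix A.1.

### 2.2 Consequences

**Corollary 1.** *In the setting of Theorem 2, the following hold.*

*(i) For every $d$ there is a run on a semialgebraic problem whose set of accumulation points is mapped onto $[0,1]^d$ by an affine map.*

*(ii) There are one semialgebraic problem, one global minimizer $\bar x$ and one semialgebraic curve $X$ for which it is undecidable, given $i\in\mathbb N$, whether the run from $x^1=X(2^{-i})$ accumulates at $\bar x$.*

The proof is in Appendix A.1.

The results also cover full dual steps with a safeguard, that is, $y^{k+1}=\operatorname{proj}_{[-\bar y,\bar y]}(y^k+\beta_k\nabla\phi(A(x^{k+1})))$. Replace $f$ by $f-\bar yA$ and start from $y^1=\bar y$. Since $A(x^{k+1})>0$ by Lemma 2(i), the multiplier stays at $\bar y$, and the subproblems are those of (2) with $y=0$.

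## 3 Finite length below the threshold

We now let $\alpha\nu<1$ and allow a general inner solver. The following condition is a variant of those of Absil et al. (2005) and Attouch et al. (2013). Its constant does not involve the smoothness modulus of $\psi_k$, which grows with $k$.

**Assumption 3 (inner solver).** There is $c>0$ such that, for every $k$, the inner iterates $x^k=z^0,\dots,z^J=x^{k+1}$ satisfy the following, with $\Delta_j=\|z^{j+1}-z^j\|$:

$$L_k(z^j)-L_k(z^{j+1})\ \ge\ \begin{cases}c\,\Delta_j\max\{\Delta_j,\operatorname{res}_k(z^{j+1}),\varepsilon_{k+1}\},& j<J-1,\\ c\,\Delta_j^2-\varepsilon_{k+1}^2/c,& j=J-1.\end{cases}$$

**Lemma 3.** *Assumption 3 holds with $c=1/8$ for both of the following solvers.*

*(i) Method (1), stopped at the first iterate that passes the test, when $\nabla\psi_k$ is Hölder continuous on $\operatorname{dom}g$ with constant $H_k$ and order $\bar\nu$, and $H_k\gamma_j^{\bar\nu}\le\varepsilon_{k+1}^{1-\bar\nu}/4$.*

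*(ii) The inexact proximal point method of Bodard et al. (2025, Algorithm 2), run with a weak convexity modulus $\rho\ge1$ of $L_k$.*

### 3.1 Length analysis

The main tool is a quantitative Sard theorem in which feasibility is measured on a finer scale than stationarity.

**Definition 1.** Fix $M\ge1$ and $\vartheta\in(0,1]$. A value $v\in\mathbb R$ is *$s$-critical* if there are $x\in\operatorname{dom}g$ and $y\in\mathbb R^m$, both of norm at most $M$, with

$$\operatorname{dist}(-\nabla f(x)-J_A^\top(x)y,\partial g(x))\le s,\qquad \max\{\|A(x)\|,\,|v-\varphi(x)|\}\le Ms^{1+\vartheta}.$$

We set $\eta(v)=\inf\big(\{1\}\cup\{s>0: v\text{ is }s\text{-critical}\}\big)$.

**Lemma 4.** *Under Assumption 1 there is an integer $N$, independent of $M$ and $\vartheta$, such that $\mathbb R$ splits into at most $N$ intervals on whose interiors $\eta$ is monotone, and*

$$\int_{\{\eta<1\}}\frac{dv}{\eta(v)}\le\frac{16N(n+m+1)M^2}{\vartheta}.$$

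The proof adapts the talweg argument of Kurdyka (1998) and D'Acunto & Kurdyka (2021) to two residuals.

**Theorem 3 (Finite length).** *Let Assumptions 1–3 hold and let $\alpha\nu<1$. Suppose that all inner iterates lie in a compact set $\mathcal S\subseteq\operatorname{dom}g$. Then the total length of all inner steps is at most*

$$\frac{C}{1-\alpha\nu},$$

*and $x^k$ converges to a stationary point of (P). The constant $C$ depends only on the problem, on $\mathcal S,c,y_{\max},\lambda,\omega,\beta_1$, and on positive lower bounds for $\alpha$ and $\nu$.*

Only boundedness of the multipliers is used, so safeguarded updates are included.

### 3.2 Sharpness

**Corollary 2.** *Consider problems satisfying Assumptions 1 and 2, with compact $\operatorname{dom}g$ and Hölder continuous $\nabla f$ and $J_A$. Use the solver of Lemma 3(i).*

*(i) Algorithm 1 has convergent iterates for all such problems and all $x^1,y^1,\beta_1$ if and only if $\alpha\nu<1$.*

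*(ii) For $\alpha=1$ there are one polynomial problem and one initialization for which $\sum_k\|x^{k+1}-x^k\|=\Theta(1/(1-\nu))$ as $\nu\uparrow1$.*

The proofs for this section are in Appendix A.2.

## 4 Conclusion

With tolerance $\lambda/\beta$, every power strictly between one and two makes bounded runs converge on regular tame problems, whereas the power two admits arbitrary dynamics. Since the threshold depends on $\alpha\nu$, the classical method can also be repaired by solving its subproblems *less* accurately.

We have not treated accelerated inner solvers or unsafeguarded full dual steps. It also remains open whether the exact simulation in Theorem 2 is possible with a polynomial objective when $T$ is polynomial on an invariant compact set.

## A Proofs

### A.1 Proofs of section 2

#### Proof of Lemma 1

The slack components of $-y\nabla A(x)$ are $(y,-y)$. For $y>0$, the distance from this vector to $N_{\mathcal X}(x)$ is therefore at least $|y|$ unless $(s_1,s_2)=(17,0)$, in which case $A(x)<0$. For $y<0$ the same holds unless $(s_1,s_2)=(0,17)$, in which case $A(x)>0$. Taking $y=A(x)$ gives (R), and taking $x$ feasible gives (CQ).

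At a feasible point, $s_1+s_2\ge u^4$. We also have $(b^2-\kappa^2u^2)^2\ge b^4/2-u^4$, $|bu^3|\le b^4+u^4$ and $|h|\le\sqrt{d+1}\,b^4$. Hence, for small $\mu$,

$$f\ge(c_s-1-\mu-\mu^2)u^4+\big(\mu/2-\mu^2-\mu^3\sqrt{d+1}\big)b^4\ge0.$$

The points in the statement are feasible and have $f=0$. ∎

#### Proof of Lemma 2

The constants $c_0,c_1,c_2,\delta,\bar\tau$, and those hidden in $O(\cdot)$, depend only on $\varrho,\nu_0,\hat T$. We first take $\mu$ small and then $t$ small. The symbol $o(1)$ denotes a quantity that tends to zero with $t$, for fixed $\mu$ and $\Lambda$, uniformly in $\nu$, $y$, $z^0$, the step sizes and the inner index. The argument is a discrete version of the classical slow–fast analysis of Tikhonov.

**Step 0: rescaling.** From now on $a,b,u$ denote the original quantities divided by $t^{1/4}$. Put $\zeta=(a,b)$ and $\xi=(\theta,p,q)$. When the slacks vanish, homogeneity and $\beta=t^{-\nu}$ show that the smooth part of $L_\beta(\cdot,y)$ equals $tH(\zeta,\xi)$, where

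$$H=V(u)+yu^4+\mu(b^2-\kappa^2u^2)^2-\mu^2\theta bu^3+\mu^3h,\qquad V(u)=\frac{|u|^{4+4\nu}}{1+\nu}-u^4.$$

For $u>0$ we have $V'(u)=4u^3(u^{4\nu}-1)$, and $V''(1)=16\nu$.

We work in the region $\|\zeta\|\le2\varrho$. Steps 2 and 3 confirm inductively that the iterates stay there. In this region $|u|\le3\varrho$, and the box constraints on $a,b$ are inactive. A step of size $\gamma$ with zero slacks reads

$$\begin{aligned}\zeta^+&=\zeta-\gamma t^{1/2}\nabla_\zeta H,\\ \theta^+&=\operatorname{proj}_{[-1,1]}\big(\theta-\gamma t\ell^{-2}\partial_\theta H\big),\\ (p,q)^+&=\operatorname{proj}_{\mathcal K\times\mathcal K}\big((p,q)-\gamma t\ell^{-2}\mu^{-1}\nabla_{p,q}h\big).\end{aligned}\tag{3}$$

In particular,

$$\|\xi^+-\xi\|\le\gamma t^{1/2}\,o(1).\tag{4}$$

We call $\tau_j=t^{1/2}\sum_{i<j}\gamma_i$ the *time* of iterate $j$.

Now suppose only that $s_1,s_2\le t$. Then $|y+\beta\nabla\phi(A)|\le(3\varrho)^4+2=c_s-1$, so the partial derivatives in both slacks are at least $1$. Thus $s_i^+\le(s_i-\gamma)_+$, and the slacks vanish permanently within time $2t^{1/2}$. Until then the residual is at least $1>\Lambda t$, the vector $\zeta$ moves by $o(1)$, and both (4) and the last line of (3) remain valid.

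**Step 1: the well.** Let $\bar\zeta(\theta)=(1+\kappa\theta,-\kappa)$, which corresponds to $(u,b)=(1,-\kappa)$. For fixed $\xi$, the change of variables $(a,b)\mapsto(u,b)$ is linear, and it and its inverse have norm at most $2$. In the variables $(u,b)$, the Hessian of $H$ is

$$\begin{pmatrix}V''(u)+O(\mu)&O(\mu)\\ O(\mu)&\mu(12b^2-4\kappa^2u^2)+O(\mu^2)\end{pmatrix}.$$

Hence there are $\delta\in(0,\kappa/4]$ and $c_0>0$ such that

$$c_0\mu I\preceq\nabla_\zeta^2H\preceq c_0^{-1}I\qquad\text{whenever }\|\zeta-\bar\zeta(\theta)\|\le2\delta.\tag{5}$$

At $\bar\zeta(\theta)$ we have $\nabla_\zeta H=O(\mu^2)$. The minimizer $\zeta^*(\xi)$ of $H(\cdot,\xi)$ over this ball therefore satisfies $\|\zeta^*(\xi)-\bar\zeta(\theta)\|=O(\mu)$, so it is an interior critical point. Since $H$ is $C^2$, the implicit function theorem shows that $\zeta^*$ is $O(1/\mu)$-Lipschitz on $[-1,1]\times\mathcal K^2$.

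Put $D=\|\zeta-\zeta^*(\xi)\|$. We have $\partial_\theta H=b\,\partial_aH-\mu^2bu^3+O(\mu^3)$, and $|\partial_aH|\le D/c_0$ in the ball. Consequently,

$$D\le\mu^3\quad\Longrightarrow\quad \partial_\theta H=\kappa\mu^2+O(\mu^3)\ge\kappa\mu^2/2.\tag{6}$$

**Step 2: the jump into the well.** Let $\hat\zeta(\tau)$ solve

$$\dot a=\dot b=-V'(a+b),\qquad \hat\zeta(0)=\varrho(1-\kappa,\kappa).$$

The sum $a+b$ decreases strictly from $\varrho$ and tends to $1$. The difference $a-b$ is constant and equals $\varrho(1-2\kappa)=1+2\kappa$. Hence $\hat\zeta(\tau)\to(1+\kappa,-\kappa)=\bar\zeta(1)$.

Choose $\bar\tau$ such that $\|\hat\zeta(\tau)-\bar\zeta(1)\|\le\delta/2$ for $\tau\ge\bar\tau$. On $[0,\bar\tau+1]$ we have $V'(a+b)\ge c_1>0$ along this solution.

Up to time $\bar\tau+1$, (4) gives $\theta=1-O(\sqrt\mu)$, and so $\nabla_\zeta H=V'(a+b)(1,1)+O(\sqrt\mu)$. The first line of (3) is thus an Euler scheme for $\hat\zeta$ with mesh $o(1)$, initial error $O(\sqrt\mu)$ and vector field error $O(\sqrt\mu)$. The discrete Gronwall inequality yields

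$$\|\zeta^j-\hat\zeta(\tau_j)\|=O(\sqrt\mu)\qquad\text{for }\tau_j\le\bar\tau+1.$$

In particular, $\partial_aH\ge c_1/2$ and $\partial_bH\ge c_1/2$ during this period. Once the slacks have vanished, $b$ therefore decreases strictly, and the residual is at least $c_1t^{3/4}/2>\Lambda t$. At the first index $j_1$ with $\tau_{j_1}\ge\bar\tau$ we have $D\le\delta$.

**Step 3: tracking the well.** If $D\le\delta$, then (4), (5) and the Lipschitz continuity of $\zeta^*$ give

$$D^+\le(1-c_0\mu\gamma t^{1/2})D+\gamma t^{1/2}o(1).$$

By induction, for all $j\ge j_1$,

$$D_j\le\delta,\qquad b^j\le-\kappa/2,\qquad D_j\le\delta e^{-c_0\mu(\tau_j-\tau_{j_1})}+o(1).$$

So there is a time $\tilde\tau>\bar\tau+1$, depending on $\mu$ but not on $t$, after which $D\le\mu^3$. By (4), $\theta>3/4$ up to the first iterate past that time. From then on, (6) shows that $\theta$ decreases monotonically. It reaches $-1$ after finitely many steps, because $\sum_j\gamma_j=\infty$, and it stays there.

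**Step 4: the registers.** By Steps 2 and 3, the iterates pass through the following regimes in order and never return to an earlier one:

$$\text{(A) } b\ge0,\ \theta>0;\qquad\text{(B) } b<0,\ \theta\ge0;\qquad\text{(C) } b<0,\ \theta<0.$$

For each step put $\varsigma=\gamma t\ell^{-2}\mu^{-1}b^4|\theta|^3$. A step changes $\theta$ by $O(\gamma t\ell^{-2})=o(1)$. The steps that start with $\theta\in[1/4,3/4]$ must therefore satisfy $\sum\gamma t\ell^{-2}\ge c_2$, and for these steps

$$\sum\varsigma\ge c_2\mu^{-1}(\kappa/2)^4\,4^{-3}\ge1.\tag{7}$$

The same bound holds for the steps that start with $\theta\in[-3/4,-1/4]$.

In regime (C), the update is $q^+=q$ and $p^+=(p-\varsigma\mathbf 1)_+$. By (7), $p$ vanishes before $\theta$ reaches $-1$.

Now assume $q^0=0$. In regime (A), $p^+=p$ and $q^+=\operatorname{proj}_{\mathcal K}(-\varsigma\mathbf 1)=0$. In regime (B),

$$p^+=\operatorname{proj}_{\mathcal K}\big(p+\varsigma J_{\hat T}^\top(p)q\big),\qquad q^+=\operatorname{proj}_{\mathcal K}\big(q+\varsigma\hat T(p)\big).$$

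Differentiating $\|\hat T\|^2=1$ gives $J_{\hat T}^\top\hat T=0$. So if $p=p^0$ and $q=\chi\hat T(p^0)$ with $\chi\in[0,1]$, then

$$p^+=p^0,\qquad q^+=\min\{1,\chi+\varsigma\}\,\hat T(p^0).$$

By (7), regime (B) ends with $q=\hat T(p^0)$, and regime (C) preserves this value.

**Step 5: stopping.** Once $\theta=-1$, the vector $\xi$ is constant, and the blocks $s_1,s_2,\theta,p,q$ contribute nothing to the residual. By (5), $\zeta\to\zeta^*(\xi)$. Hence the residuals tend to zero.

Let $z$ be an iterate with residual at most $\Lambda t$. By Steps 0 and 2, its index exceeds $j_1$. The $\zeta$-block of the residual gives $\|\nabla_\zeta H\|\le\Lambda t^{1/4}$, so $D\le\mu^3$ by (5). By (6), the partial derivative in the coordinate $\ell\theta$ is at least $t\kappa\mu^2/(2\ell)=2\Lambda t$. This is compatible with the residual bound only if $\theta=-1$.

Therefore $\zeta=(1-\kappa,-\kappa)+O(\mu)$ and $A(z)=tu^4=t(1+O(\mu))$. Together with Step 4, this proves (i) and (iii). Applying $\mathsf M$ and rescaling by $t/\tilde\varrho^{\,4}$ turns $\zeta$ into $\varrho(1-\kappa,\kappa)+O(\mu)$, which proves (ii). ∎

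#### Proof of Theorems 1 and 2

For $\|w\|\le B$ put

$$\hat w=\frac{w+B\mathbf 1}{3B\sqrt d},\qquad \iota(w)=\big(\hat w,\sqrt{1-\|\hat w\|^2}\big).$$

Since $\hat w\ge0$ and $\|\hat w\|\le2/3$, the map $\iota$ is smooth and semialgebraic, and its values are unit vectors in $\mathcal K$. It has an affine left inverse $\pi$.

Use problem (2) with

$$\hat T=\iota\circ T\circ\pi,\qquad \varrho=\omega^{1/(4\nu)},\qquad \Lambda=2\lambda,\qquad \nu_0=\nu/2,$$

and define $\Pi x=\pi(p+q)$. Lemma 1 gives (R) and (CQ). Take $\beta_1$ so large that

$$t_1\le\bar t\qquad\text{and}\qquad 2\sigma_1\textstyle\sum_k\beta_k^{-1}\le\mu^2.\tag{8}$$

Let $\mathcal U=\mathcal U(t_1)$. Since $\alpha\nu\ge1$, we have $\varepsilon_{k+1}=\lambda t_k^{\alpha\nu}\le\Lambda t_k$. Also, $t_{k+1}=t_k/\varrho^4$.

We claim that $\mathsf M^{k-1}x^k\in\mathcal U(t_k)$ and $|y^k|\le2\sigma_1\sum_{i<k}\beta_i^{-1}$ for all $k$. This holds for $k=1$. Suppose it holds for $k$. The iteration (1) commutes with $\mathsf M$, so Lemma 2 applies to the $k$-th inner loop. Part (ii) gives the first claim for $k+1$. Part (i) gives $|y^{k+1}-y^k|\le\sigma_1(2t_k)^\nu\le2\sigma_1/\beta_k$, and hence the second.

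It follows that, for $k\ge2$, the slacks of $x^k$ vanish and $\theta^k=(-1)^{k-1}$, while the original coordinates $a^k,b^k$ tend to zero. By Lemma 1, all accumulation points are global minimizers. Applied to the reduced problem, this proves Theorem 1.

For the full problem and $k\ge2$, Lemma 2(i) shows that the $q$-register of $\mathsf M^{k-1}x^k$ is zero. Parts (i) and (iii) then give

$$p^{k+1}+q^{k+1}=\hat T(p^k+q^k).$$

Applying $\pi$ proves Theorem 2(i). For (ii), start from $s_1=s_2=0$, $(a,b)=t_1^{1/4}\varrho(1-\kappa,\kappa)$, $\theta=1$, $p=\iota(w)$ and $q=0$. The identity then also holds for $k=1$. ∎

#### Proof of Corollary 1

(i) Let $T$ act by $w_i\mapsto4w_i(1-w_i)$ on $[0,1]^d$, and make it bounded with a piecewise polynomial $C^2$ cutoff. The logistic map is topologically mixing, so the product map has a dense orbit. Apply Theorem 2(ii) to this orbit and use compactness of $\mathcal X$.

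(ii) We use a standard encoding of machines by piecewise affine maps, in the spirit of Moore (1990). There is a two-counter machine for which halting from the counters $(i,0)$ is undecidable (Minsky, 1967). Number its states so that $0$ is the halting state and $1$ the initial one. Encode state $j$ with counters $n_1,n_2$ as $(j,2^{-n_1},2^{-n_2})$.

For $j\ge1$, the transition is affine on each box $\{j\}\times I_1\times I_2$, where each of $I_1,I_2$ is $\{1\}$ or $[0,1/2]$. Map the box $\{0\}\times[0,1]^2$ to the origin. These finitely many boxes are compact and disjoint, so piecewise polynomial $C^2$ bump functions glue the pieces into a bounded semialgebraic map $T$.

Apply Theorem 2(ii) with $w=(1,2^{-i},1)$. Let $\bar x$ be the minimizer with $s_1=s_2=a=b=0$, $\theta=1$, $p=\iota(0)$ and $q=0$. If the machine halts, the odd iterates converge to $\bar x$. Otherwise the first coordinate of $\Pi x^k$ is always at least $1$, whereas $\Pi\bar x=0$. ∎

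### A.2 Proofs of section 3

#### Proof of Lemma 3

Consider a step from $z$ to $z^+$, and write $\Delta=\|z^+-z\|$ and $\varepsilon=\varepsilon_{k+1}$.

(i) Put $\Gamma=\Delta/\gamma\ge\Delta$ and $e=H_k\Delta^{\bar\nu}$. The step size condition gives $e\le\max\{\varepsilon,\Gamma\}/4$. The optimality condition of the proximal step, convexity of $g$ and Hölder continuity give

$$L_k(z)-L_k(z^+)\ge\Delta(\Gamma-e),\qquad \operatorname{res}_k(z^+)\le\Gamma+e.$$

If $\Gamma\ge3\varepsilon/4$, then $e\le\Gamma/3$. The decrease is then at least $2\Gamma\Delta/3$, and $\max\{\Delta,\operatorname{res}_k(z^+),\varepsilon\}\le4\Gamma/3$, so both inequalities of Assumption 3 hold. If $\Gamma<3\varepsilon/4$, then $\operatorname{res}_k(z^+)\le\varepsilon$ and the step is the last one. Its decrease is at least $\Delta^2-\varepsilon^2/4$.

(ii) This solver finds a point $z^+$ at which the $\rho$-strongly convex function $L_k+\rho\|\cdot-z\|^2$ has a subgradient of norm at most $\varepsilon/4$. It stops when $\rho\Delta\le\varepsilon/4$. Hence

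$$L_k(z)-L_k(z^+)\ge\tfrac32\rho\Delta^2-\tfrac14\varepsilon\Delta,\qquad \operatorname{res}_k(z^+)\le2\rho\Delta+\varepsilon/4.$$

Before the last step, $\varepsilon<4\rho\Delta$. The decrease is then at least $\rho\Delta^2/2$, and the maximum in Assumption 3 is at most $4\rho\Delta$. In the last step, the decrease is at least $\Delta^2-\varepsilon^2/32$. ∎

#### Proof of Lemma 4

We use three standard facts (Speissegger, 1999; van den Dries, 1998).

- Every o-minimal structure on the real field has an o-minimal expansion containing $\exp$. We may thus treat $(s,\vartheta)\mapsto s^{1+\vartheta}$ as definable.
- A definable family of nonempty sets has a definable selection.
- For a definable family of univariate functions, the domain of each member splits into a uniformly bounded number of points and open intervals, and on each of these intervals the member is $C^1$ and monotone.

The function $\eta$ is definable jointly in $(v,M,\vartheta)$, which gives the first claim.

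Fix $\epsilon\in(0,1)$ and put $s(v)=2\max\{\eta(v),\epsilon\}\le2$. Every $v$ with $\eta(v)<1$ is $s(v)$-critical. Select, definably in $(v,M,\vartheta,\epsilon)$, witnesses $x(v),y(v)$ and a vector

$$r(v)\in\nabla f(x)+J_A^\top(x)y+\partial g(x)\qquad\text{with }\|r(v)\|\le s(v).$$

Let $e(v)=v-\varphi(x(v))$. Up to finitely many points, $\{\eta<1\}$ is a union of at most $N$ open intervals on which $e$ and all coordinates of $x$ and $A\circ x$ are $C^1$ and monotone. Here $N$ is independent of $M,\vartheta,\epsilon$.

On such an interval, $g\circ x$ is differentiable. For $\xi\in\partial g(x(v))$, the function $g(x(\cdot))-\langle\xi,x(\cdot)\rangle$ is minimal at $v$, so $(g\circ x)'=\langle\xi,x'\rangle$. Differentiating $v=e+\varphi\circ x$ gives $1=e'+\langle r,x'\rangle-\langle y,(A\circ x)'\rangle$. Therefore

$$\frac1s\le\sum_{i=1}^n|x_i'|+\frac{|e'|}s+M\sum_{i=1}^m\frac{|(A_i\circ x)'|}s.$$

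Each $|x_i'|$ has integral at most $2M$. If $\chi$ is $e$ or one of the $A_i\circ x$, then $\chi$ is monotone and $|\chi|\le Ms^{1+\vartheta}$. Changing variables gives

$$\int\frac{|\chi'|}{s}\,dv\le2\int_0^{2^{1+\vartheta}M}\Big(\frac Ma\Big)^{1/(1+\vartheta)}da\le\frac{8M}\vartheta.$$

Summing over the intervals yields $\int_{\{\eta<1\}}dv/s\le8N(n+m+1)M^2/\vartheta$. Let $\epsilon\downarrow0$ and apply monotone convergence. ∎

#### Proof of Theorem 3

**Step 1: feasibility.** This step follows Bodard et al. (2025, proof of Theorem 1). By Assumption 1 and compactness, there is $G$ such that $\langle\xi,x'-x\rangle\le G\|x'-x\|$ for all $x\in\mathcal S$, $\xi\in\partial g(x)$ and $x'\in\operatorname{dom}g$ near $x$. Moreau's decomposition gives $\operatorname{dist}(\xi,N_{\operatorname{dom}g}(x))\le G$.

Let $z\in\mathcal S$ satisfy $\operatorname{res}_k(z)\le\max\{1,\varepsilon_2\}$. Since $N_{\operatorname{dom}g}(z)$ is a cone, (R) and the triangle inequality give

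$$\beta_k\|A(z)\|^\nu\le Q:=\frac{\max_{\mathcal S}\big(\|\nabla f\|+y_{\max}\|J_A\|\big)+G+\max\{1,\varepsilon_2\}}R.\tag{9}$$

Thus $\|A(z)\|\le Q^{1/\nu}t_k$, and the multiplier $\hat y=y^k+\beta_k\nabla\phi(A(z))$ has norm at most $y_{\max}+Q$.

**Step 2: a monotone energy.** By (9),

$$L_{k+1}(x^{k+1})-L_k(x^{k+1})\le C_0t_k,\qquad C_0=(2y_{\max}+\omega Q)Q^{1/\nu}.$$

Choose $K$ with $K(1-\omega^{-1/\nu})\ge C_0$ and $K(1-\omega^{-2\alpha})\ge1/c$, and put $E_k=L_k+K(t_k+\varepsilon_{k+1}^2)$. In the $k$-th inner loop, assign the energy $E_k(z^j)$ to $z^j$ for $j<J$, and the energy $E_{k+1}(x^{k+1})$ to $z^J$.

These energies are nonincreasing over the whole run, including across loops with $J=0$. They lie in

$$I=\big[\min_{\mathcal S}(\varphi-y_{\max}\|A\|),\ E_1(x^1)\big].$$

Consider a step of length $\Delta$ in loop $k$ that arrives at $z$ and lowers the energy from $v+d$ to $v$. Put $s=\max\{\operatorname{res}_k(z),\varepsilon_{k+1}\}$. Assumption 3 and the choice of $K$ give

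$$c\Delta^2\le d\ \text{ for every step},\qquad c\Delta s\le d\ \text{ unless the step is the last of its loop}.\tag{10}$$

**Step 3: the energies are near-critical.** Let $\vartheta=\min\{1,1/(\alpha\nu)-1\}\ge1-\alpha\nu$. If $s<1$, then (9) applies at $z$, and

$$|v-\varphi(z)|\le C_0t_k+K(t_k+\varepsilon_{k+1}^2),\qquad t_k\le\lambda^{-1/(\alpha\nu)}s^{1+\vartheta},\qquad \varepsilon_{k+1}^2\le s^{1+\vartheta}.$$

So $(z,\hat y)$ shows that $v$ is $s$-critical, for an $M$ that depends only on the quantities listed in the theorem. Since also $\eta\le1$, in every case

$$\eta(v)\le s.\tag{11}$$

By Lemma 4, $\mathcal I:=\int_Idv/\eta(v)\le|I|+16N(n+m+1)M^2/\vartheta$.

**Step 4: summation.** Split $I$ into at most $N$ intervals of monotonicity of $\eta$, and let $\delta(v)$ be the distance from $v$ to the set of their endpoints. The intervals $[v,v+d]$ of different steps have disjoint interiors. We distinguish three kinds of steps.

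*(a) Steps with $d\ge\delta(v)$.* Here $\delta\le2d$ on $[v,v+d]$, so (10) gives $\Delta\le\sqrt{2/c}\int_v^{v+d}\delta^{-1/2}$. These steps have total length at most $4\sqrt{N|I|/c}$.

*(b) Steps with $d<\delta(v)$ that are not last in their loop.* Here $[v,v+d]$ lies inside one interval of monotonicity, with left endpoint $v_0$. For $v'\in[v,v+d]$ we have $(v_0+v')/2\le v\le v'$. By (10), (11) and monotonicity,

$$\Delta\le\frac d{c\,\eta(v)}\le\frac1c\int_v^{v+d}\Big(\frac1{\eta(v')}+\frac1{\eta((v_0+v')/2)}\Big)dv'.$$

These steps have total length at most $3\mathcal I/c$.

*(c) Last steps with $d<\delta(v)$.* On one side of $v$ we have $\eta\le\eta(v)$ over a length $\delta(v)$. Hence $\delta(v)\le\mathcal I\eta(v)\le\mathcal I\varepsilon_{k+1}$ by (11), and (10) gives $\Delta\le\sqrt{\mathcal I\varepsilon_{k+1}/c}$.

The total length is therefore at most

$$4\sqrt{N|I|/c}+\frac{3\mathcal I}c+\sqrt{\mathcal I/c}\,\sum_k\sqrt{\varepsilon_{k+1}}\ \le\ \frac C{1-\alpha\nu}.$$

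So $x^k$ converges, and its limit is feasible by (9). The multipliers $\hat y$ at the outer iterates are bounded and the graph of $\partial g$ is closed, so the limit is stationary. ∎

#### Proof of Corollary 2

(i) The functions $\psi_k$ have Hölder continuous gradients on $\operatorname{dom}g$ (Bodard et al., 2025, Lemma 3), so the solver is well defined. Sufficiency follows from Lemma 3 and Theorem 3. Necessity is Theorem 1.

(ii) The upper bound is Theorem 3. For the lower bound, take the reduced problem with $\varrho=\omega^{1/4}$, $\Lambda=2\lambda$ and $\nu_0=1/2$. Fix $y^1=0$, a penalty $\beta_1$ satisfying (8) for $\nu=1$, and a point $x^1$ in the interior of $\mathcal U(1/\beta_1)$.

For $\nu$ close to $1$ we have $t_1\le\bar t$, $x^1\in\mathcal U(t_1)$ and $|\omega^{1/(4\nu)}-\varrho|\le\mu$. The induction in the proof of Theorems 1 and 2 then applies as long as $\lambda/\beta_k\le\Lambda t_k$, that is, as long as

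$$\log\beta_1+(k-1)\log\omega\le\frac{\nu\log2}{1-\nu}.$$

This holds for $\Omega(1/(1-\nu))$ outer iterations, and each of them changes the coordinate $\ell\theta$ by at least $\ell$. ∎
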